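# A Phase Transition for Pooling Sparse Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sparse networks are needed to estimate the latent vectors they share when each network also has latent vectors of its own. There are $T$ networks on $n$ nodes, with binary or count edges under a logistic or exponential link. The latent factors have fixed dimension and range over a sufficiently large class of bounded, well-conditioned and heterogeneous configurations. When the mean degree exceeds a constant, uniformly consistent estimation is possible exactly when the degree times $T$ diverges. When the degree lies between a negative power of $n$ and a smaller constant, and the network-specific dimensions are at least two, it is possible exactly when $T$ grows faster than every power of $n$. Both constants are on the Kesten–Stigum scale. Once the degree exceeds a multiple of $\log T$, our estimator also attains the oracle rate, up to an additive $n^{-2}$ in the squared error per node.

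## 1 Introduction

Several networks observed on the same nodes usually have some structure in common and some structure of their own. MacDonald et al. (2022) modeled this by giving node $i$ a shared latent vector $z_i$ and, in network $t$, an individual latent vector $w_{t,i}$. Tian, Sun and He (2024) showed for general edge distributions that pooling $T\lesssim n$ dense networks divides the squared error for the shared vectors by $T$, up to logarithmic factors.

Pooling matters most when each network is too sparse to be analyzed alone. With edge density $\rho$, the theory of Tian et al. (2024) needs the degree $n\rho$ to exceed $n^{1/2}$, and it gives the oracle rate when $n\rho\gtrsim n^{2/3}T^{1/3}$. They leave lower densities open. For multilayer block models, additional layers can compensate for sparsity (Lei and Lin, 2023), and in a two-block model the information-theoretic condition is $n\rho T\to\infty$ (Lei, Zhang and Zhu, 2023). One might expect the same here.

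We show that this expectation is right above a constant degree and fails below a smaller constant. Let $\sigma$ be the strength of the latent factors and put $\lambda=n\rho\sigma^2$. For logistic and Poisson edges with individual dimensions at least two, under the regularity conditions of Theorem 3, there are constants $\lambda_*<\lambda^*$ with the following property.

| Effective degree | The shared vectors can be estimated uniformly consistently if and only if |
|---|---|
| $\lambda\ge\lambda^*$ | $\lambda T\to\infty$ |
| $n^{-O(1)}\le\lambda\le\lambda_*$ | $\log T/\log n\to\infty$ |

Thus a constant-factor change in the degree moves the required number of networks from any diverging sequence to a superpolynomial one. We do not determine what happens for $\lambda_*<\lambda<\lambda^*$.

The positive result rests on a single-network estimator whose bias can be made small while its variance stays bounded in $n$, even at constant degree. The negative result rests on a family of block models with identical degrees and spectra but different shared vectors. Mixing over this family across networks hides the difference from any polynomial number of them.

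Section 2 gives the model, Section 3 the estimator and related work, Section 4 the theorems, and Section 5 the remaining questions. All proofs are in the Supplementary Material.

We write $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{op}}$ for the Frobenius and operator norms, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The symbols $\odot$ and $^+$ denote the entrywise product and the pseudo-inverse. For $Y$ with $n$ rows, $\mathcal G(Y)=Y^\top Y/n$. We set $\operatorname{dist}(\hat Z,Z)=\min_O\|\hat Z-ZO\|_{\mathrm F}$, where $O$ ranges over orthogonal matrices. For complex matrices, $^\top$ does not conjugate.

## 2 Model for sparse heterogeneous networks

### 2.1 Shared and individual factors

We observe $T\ge2$ symmetric matrices with independent entries $A_{t,ij}$, $i\le j$, such that
$$
\mathbb E A_{t,ij}=\rho\,\mu(\Theta_{t,ij}),\qquad \Theta_t=Y_tY_t^\top=ZZ^\top+W_tW_t^\top,\qquad Y_t=[Z,W_t]. \tag{1}
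$$
Here $Z\in\mathbb R^{n\times k}$ with $k\ge1$, $W_t\in\mathbb R^{n\times k_t}$, and $d_t=k+k_t\le d$. The density $\rho\in(0,1]$, the link $\mu$, the dimensions and the constants in the conditions below are known. Our estimators ignore the diagonal, and our lower bounds allow it to be observed.

Let $P_t$ be the orthogonal projection onto the column space of $Y_t$, and let $Q_t=n\Theta_t^+$. Their averages over $t$ are $\bar P$ and $\bar Q$.

**Condition 1.** For some $\sigma\in(0,1]$, $M\ge1$ and $\gamma\in(0,1)$:

(i) $\|Y_t\|_{2\to\infty}^2\le M^2\sigma$ and $\mathcal G(Y_t)\succeq\sigma I$ for every $t$;

(ii) the $(k+1)$-th largest eigenvalue of $\bar P$ is at most $1-\gamma$.

Conditions 2 and 4 of Tian et al. (2024) imply Condition 1 with $\gamma=7/8$. In their notation, a unit vector $v\perp Z$ satisfies $v^\top\bar Pv\le\sum_t\|W_t^\top v\|^2/(nTM_2)\le M_2/(8M_1^2)\le1/8$.

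**Condition 2.** There are a nondecreasing function $B\ge1$ and a constant $L$ such that:

(i) $\mu$ is holomorphic on $\{|\operatorname{Im}\theta|<1\}$ with $|\mu'(\theta)|\le B(|\theta|)$ there, and it is real on $\mathbb R$ with $\mu'(\theta)\ge1/B(|\theta|)$;

(ii) $|\mu(0)|\le L$ and $\mathbb E|A_{t,ij}|^l\le\rho\,l!\,L^l$ for all integers $l\ge2$.

We call the following the *standard models*:

- Poisson edges with mean $\rho e^\theta$;
- Bernoulli edges with mean $\rho\operatorname{expit}(\theta)$;
- Bernoulli edges with mean $\operatorname{expit}(\theta+\log\rho)$.

Their links are $\mu_\beta(\theta)=e^\theta/(1+\beta e^\theta)$ with $\beta=0$, $1$ and $\rho$, respectively. They satisfy Condition 2 with $B(x)=4e^x$ and with $L$ depending only on $M$.

The *effective degree* and the minimax risk are
$$
\lambda=n\rho\sigma^2,\qquad \mathcal R_{n,T}=\inf_{\hat Z}\ \sup\ \frac{\mathbb E\operatorname{dist}^2(\hat Z,Z)}{n\sigma},
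$$
where the supremum is over parameters satisfying Condition 1. For a block model with relative contrast $\sigma$, the quantity $\lambda$ is the Kesten–Stigum ratio up to a constant. Uniform consistency means $\mathcal R_{n,T}\to0$.

### 2.2 Identifiability

Tian et al. (2024, Proposition 2) recover $ZZ^\top$ from a suitable pair of networks. We need a formula that depends on the networks only through averages.

**Proposition 1.** Under Condition 1, let $U\in\mathbb R^{n\times k}$ contain the leading $k$ orthonormal eigenvectors of $\bar P$. Then
$$
ZZ^\top=n\,U(U^\top\bar QU)^{-1}U^\top .
$$

### 2.3 Challenges at bounded degree

The entries of $nP_t$ and $nQ_t$ are
$$
f^{(p)}_{ij}(Y_t)=y_{t,i}^\top\,\mathcal G(Y_t)^{-p}\,y_{t,j},\qquad p=1,2. \tag{2}
$$
By Proposition 1, it suffices to estimate these with small bias, since averaging over $t$ reduces the variance. There are three obstacles.

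1. *No node can be localized.* At bounded degree a constant fraction of the nodes have no edges. An expansion around a preliminary estimate of $y_{t,i}$ need not converge.
2. *The problem is high-dimensional.* The edges of node $i$ reveal $y_{t,i}$ only relative to the other nodes, which are equally uncertain.
3. *Few functions are estimable.* With binary edges, only multilinear polynomials in the edge means have unbiased estimators, and their variances can be of order $1/\rho$ or larger.

## 3 Estimation of the shared latent space

We first rescale. Replace $Y_t$ by $Y_t/\sqrt\sigma$ and $\mu(x)$ by $\{\mu(\sigma x)-\mu(0)\}/\sigma$. Put $X_{t,ij}=\{A_{t,ij}/\rho-\mu(0)\}/\sigma$, where $\mu(0)$ refers to the original link. Condition 1 then holds with $\sigma=1$, Condition 2(i) holds with the same $B$, and
$$
\mathbb EX_{t,ij}=\mu(y_{t,i}^\top y_{t,j}),\qquad \mathbb E|X_{t,ij}|^l\le l!\,(2L)^l(n/\lambda)^{l-1},\quad l\ge2. \tag{3}
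$$
We describe the estimator in these units; the output is multiplied by $\sqrt\sigma$ at the end. The first two stages treat one network at a time, so we drop the index $t$.

### 3.1 Individual pilot estimation

Let $q=1/(24M^2)$. Assign each pair $i<j$ independently to a set $E_0$ with probability $q$, and to $E_1$ otherwise. Let $\chi$ be the symmetric indicator matrix of $E_1$. Let $X^0$ be the symmetric matrix equal to $X_{ij}/q$ on $E_0$ and to zero elsewhere. With $\nu'=\mu$, compute
$$
\breve\Theta=\arg\max\Big\{\sum_{i,j}\big[X^0_{ij}\Theta_{ij}-\nu(\Theta_{ij})\big]:\ \Theta\succeq0,\ \max_i\Theta_{ii}\le M^2\Big\}. \tag{4}
$$
Let $\mathring Y\mathring Y^\top$, with $\mathring Y\in\mathbb R^{n\times d_t}$, be the best rank-$d_t$ approximation of $\breve\Theta$. Then $\|\mathring Y\|_{2\to\infty}\le M$.

Call the pilot *admissible* if $\mathcal G(\mathring Y)\succeq I/2$ and every row of $\chi$ has at most $3qn$ zeros. If it is not admissible, all estimates for this network are set to zero.

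### 3.2 Polynomial debiasing

Define a map from $n\times d_t$ matrices to $n\times d_t$ matrices by
$$
\Phi(Y)=n^{-1}\{\chi\odot\mu(YY^\top)\}\mathring Y+\mathring Y S(Y),\qquad S(Y)=n^{-1}(\mathring Y^\top Y-Y^\top\mathring Y). \tag{5}
$$
The first term consists of weighted expected degrees. The second removes the rotational ambiguity.

Lemma 2 below shows that $\Phi$ has a holomorphic local inverse near $\phi_0=\Phi(\mathring Y)$. For one of the functions $f$ in (2), expand $F=f\circ\Phi^{-1}$ into homogeneous polynomials, $F(\phi)=\sum_jF^{[j]}(\phi-\phi_0)$. These depend only on the pilot and the split.

This series may diverge at the true value, so we reweight it. Fix a small constant $\eta>0$. Let $\psi$ map the unit disc conformally onto the open $\eta$-neighborhood of $[0,1]$ in $\mathbb C$, with $\psi(0)=0$ and $\psi'(0)>0$. Put $\zeta_0=\psi^{-1}(1)\in(0,1)$. For an integer $m\ge1$, let $b_{j,m}$ be the value at $\zeta_0$ of the degree-$m$ Taylor polynomial of $\psi^j$, and set
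$$
F_m(\phi)=\sum_{j=0}^m b_{j,m}F^{[j]}(\phi-\phi_0). \tag{6}
$$

For $x=(x_{ij})$ indexed by $E_1$, let $\mathcal Lx$ have rows $n^{-1}\sum_j\chi_{ij}x_{ij}\mathring y_j$, and put $g(x)=F_m(\phi_0+\mathcal Lx)$. Obtain $g^\flat$ from $g$ by deleting every monomial in which some variable is repeated. The estimate of $f(Y)$ is
$$
\hat f=g^\flat(\hat x),\qquad \hat x_{ij}=X_{ij}-\mu(\mathring y_i^\top\mathring y_j). \tag{7}
$$

### 3.3 Pooling

Let $\hat P$ and $\hat Q$ have entries $(nT)^{-1}\sum_t\hat f^{(1)}_{t,ij}$ and $(nT)^{-1}\sum_t\hat f^{(2)}_{t,ij}$. Let $\hat U$ contain the leading $k$ eigenvectors of $\hat P$. The final estimator is
$$
\hat Z=\sqrt n\,\hat U\varphi(\hat U^\top\hat Q\hat U),\qquad \varphi(x)=\big[\min\{1,\max(x,M^{-2})\}\big]^{-1/2}, \tag{8}
$$
where $\varphi$ acts on eigenvalues.

**Proposition 2.** Under Condition 1 with $\sigma=1$, for any symmetric $\hat P$ and $\hat Q$,
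$$
n^{-1}\operatorname{dist}^2(\hat Z,Z)\le C\big(\|\hat P-\bar P\|_{\mathrm F}^2+\|\hat Q-\bar Q\|_{\mathrm F}^2\big),
$$
where $C$ depends only on $M$ and $\gamma$.

### 3.4 Related works

The closest results are those of Tian et al. (2024). Recent inference for other multilayer latent space models includes Liu, Xu and Zhang (2026) and Xie and Huang (2026). Averaging projections is the basis of AJIVE (Feng et al., 2018). Yang and Ma (2025) showed that AJIVE retains a bias as the number of matrices grows, and Song, Yang and Ma (2026) gave a bias correction for two Gaussian views.

The analysis of (4) follows Guédon and Vershynin (2016). Abbe, Li and Sly (2020) combine edge splitting, weighted star counts and polynomial approximation to learn a graphon at constant degree. Our estimator has the same outline, but it must debias quantities attached to individual nodes. The conformal reweighting in (6) is classical; see Barvinok (2016) for its algorithmic use. Higher-order corrections for incidental parameters are developed by Bonhomme, Jochmans and Weidner (2024) and Beyhum et al. (2026).

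Unbiased estimation of polynomial approximations, and moment matching for lower bounds, go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). It is known that one sparse block model with a weak signal does not determine its parameters (Mossel, Neeman and Sly, 2015; Neeman and Netrapalli, 2014). Those contiguity results concern a single graph. With many graphs, cycle counts reveal the spectrum and denser subgraphs reveal more, so a different construction is needed. We analyze ours with the usual orthogonal expansion of the likelihood ratio (Hopkins and Steurer, 2017).

## 4 Theory for pooling sparse networks

We begin with the upper bound, which uses only the mean function and a moment condition.

**Theorem 1.** Assume Conditions 1 and 2. There are positive constants $\eta,\lambda^*,c,C$, depending only on $(d,M,\gamma,B,L)$, such that for $\lambda\ge\lambda^*$ and $1\le m\le cn$ the estimator of Section 3 satisfies
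$$
\frac{\mathbb E\operatorname{dist}^2(\hat Z,Z)}{n\sigma}\le C\Big\{\frac1T\sum_{j=1}^m j!\Big(\frac C\lambda\Big)^j+e^{-cm}+\frac1{n^2}\Big\}. \tag{9}
$$
For suitable choices of $m$, the right side is at most

(i) $C\{(\lambda T)^{-1}+e^{-c\lambda}+n^{-2}\}$;

(ii) $C\{T^{-c/\log\log T}+n^{-2}\}$, when $T\ge16$.

Part (ii) gives consistency at constant degree, however slowly $T$ diverges.

**Remark 1.** For fixed $\sigma$, and $n\rho$ at least a large multiple of $\log T$, part (i) gives
$$
\mathbb E\operatorname{dist}^2(\hat Z,Z)\lesssim\frac1{\rho T}+\frac1n .
$$
The first term is the oracle rate. The corresponding high-probability bound of Tian et al. (2024) is $\max\{(\rho T)^{-1},(n\rho^4)^{-1}\}\log^8(nT)$, for degrees above $n^{1/2}$. Their results need less smoothness of the link than Condition 2(i), and their algorithm is much cheaper.

The next theorem shows that a lower bound on $\lambda$ is necessary for any method.

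**Theorem 2.** Consider a standard model with $k_t\ge2$ for all $t$, $M^2\ge7d$ and $\gamma\le1/3$. There is $\lambda_*>0$, depending only on $d$, with the following property. For every fixed $\sigma\in(0,1]$ and every fixed integer $\kappa\ge1$,
$$
\liminf_{n\to\infty}\mathcal R_{n,T}>0
$$
along every sequence with $\lambda\le\lambda_*$ and $2\le T\le n^\kappa$.

The restrictions on $M$ and $\gamma$ ensure that the parameter class contains our construction.

**Remark 2.** The obstruction is not a failure of identifiability, since Proposition 1 holds throughout the class. Nor is it confined to graphs without a giant component: $\lambda_*/\sigma^2$ is arbitrarily large when $\sigma$ is small. It comes from the individual factors. If all $k_t=0$, the proof of Lemma 1, applied to the average network, gives consistency whenever $\lambda T\to\infty$.

The two theorems can be completed to necessary and sufficient conditions.

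**Theorem 3.** Consider a standard model with $k_t\ge2$ for all $t$, $M^2\ge7d$ and $\gamma\le1/3$. Fix $(d,M,\gamma,\sigma)$ and let $n\to\infty$, with $\rho$ and $T\ge2$ depending on $n$.

(i) If $\lambda\ge\lambda^*$, then $\mathcal R_{n,T}\to0$ if and only if $\lambda T\to\infty$.

(ii) If $n^{-K}\le\lambda\le\lambda_*$ for a fixed $K$, then $\mathcal R_{n,T}\to0$ if and only if $\log T/\log n\to\infty$.

Neither $\lambda_*$ nor $\lambda^*$ depends on $\sigma$. The transition therefore occurs at $n\rho\asymp\sigma^{-2}$.

## 5 Discussions

Within the range $T\le n^{O(1)}$, pooling heterogeneous networks gives uniform consistency only if each network carries a constant amount of signal per node. Once that constant is large enough, any diverging number of networks suffices.

Several questions remain open. We locate the transition only up to a constant factor. Theorem 2 does not cover $k_t=1$, and its construction collapses for the identity link. We have not shown that the slow rate in Theorem 1(ii) is optimal. Finally, (7) has $n^{O(m)}$ terms, so a practical version of the estimator would require further work.

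## References

Abbe, E., Li, S. and Sly, A. (2020). Learning sparse graphons and the generalized Kesten–Stigum threshold. arXiv:2006.07695.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Feng, Q., Jiang, M., Hannig, J. and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

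Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *Proc. FOCS*.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

Lei, J., Zhang, A. R. and Zhu, Z. (2023). Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu, Z., Xu, G. and Zhang, H. (2026). Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

MacDonald, P. W., Levina, E. and Zhu, J. (2022). Latent space models for multiplex networks with shared structure. *Biometrika* 109.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

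Neeman, J. and Netrapalli, P. (2014). Non-reconstructability in the stochastic block model. arXiv:1404.6304.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Tian, Y., Sun, J. and He, Y. (2024). Efficient analysis of latent spaces in heterogeneous networks. arXiv:2412.02151.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proc. ICML*.

Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

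---

# Supplementary Material

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,M,\gamma,B,L)$ and may change from line to line.

## A Proofs of Propositions

### A.1 Proof of Proposition 1

Every $P_t$ fixes the columns of $Z$. By Condition 1(ii), the columns of $U$ therefore span the column space of $Z$, so $Z=\sqrt n\,UV$ for an invertible $V$. From $Y_t^\top\Theta_t^+Y_t=I$ we get $Z^\top\Theta_t^+Z=I_k$, that is, $U^\top Q_tU=(VV^\top)^{-1}$. Averaging over $t$ and inverting gives the formula. ∎

### A.2 Proof of Proposition 2

The eigenvalues of $U^\top\bar QU$ are the reciprocals of those of $\mathcal G(Z)$, so they lie in $[M^{-2},1]$. By Proposition 1, $\sqrt n\,U\varphi(U^\top\bar QU)$ equals $Z$ up to an orthogonal transformation.

Replacing $\hat U$ by $\hat UO$ replaces $\hat Z$ by $\hat ZO$. By Lemma 9 we may thus assume $\|\hat U-U\|_{\mathrm F}\le C\|\hat P-\bar P\|_{\mathrm F}$. Since $\|\bar Q\|_{\mathrm{op}}\le1$,
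$$
\|\hat U^\top\hat Q\hat U-U^\top\bar QU\|_{\mathrm F}\le\|\hat Q-\bar Q\|_{\mathrm F}+2\|\hat U-U\|_{\mathrm F}.
$$
The function $\varphi$ is bounded and Lipschitz. It is also Lipschitz on symmetric matrices in Frobenius norm, because for matrices $V,V'$ with eigenpairs $(a_i,u_i)$ and $(a_j',u_j')$,
$$
\|\varphi(V)-\varphi(V')\|_{\mathrm F}^2=\sum_{i,j}\{\varphi(a_i)-\varphi(a_j')\}^2\langle u_i,u_j'\rangle^2 .
$$
The claim follows. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

**Outline.** Lemma 1 shows that the pilot is accurate on average over the nodes. Lemma 2 shows that this suffices to continue $\Phi^{-1}$ from the pilot to the truth, even though some rows are far apart. Lemma 3 turns the continuation into a polynomial approximation. Lemma 4 bounds the bias and variance of (7).

We work with one network in the units of (3) and write $Y^\star$ for its latent matrix. Put $|\Delta|_2=\|\Delta\|_{\mathrm F}/\sqrt n$, with inner product $\langle\cdot,\cdot\rangle_2$, and $|\Delta|_\infty=\|\Delta\|_{2\to\infty}$. Note that $n\ge\lambda$.

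**Lemma 1.** For every $\epsilon>0$ there is $\lambda_0$ with the following property. If (3) holds, $|Y^\star|_\infty\le M$ and $n\ge\lambda\ge\lambda_0$, then
$$
\|\mathring Y\mathring Y^\top-Y^\star Y^{\star\top}\|_{\mathrm F}\le\epsilon n
$$
with probability at least $1-2e^{-n}$.

*Proof.* Let $\Theta^\star=Y^\star Y^{\star\top}$ and $\Xi=X^0-\mu(\Theta^\star)$. Feasible matrices in (4) are Gram matrices of vectors of norm at most $M$. Strong concavity and Lemma 7 give
$$
\frac{\|\breve\Theta-\Theta^\star\|_{\mathrm F}^2}{2B(M^2)}\le\langle\Xi,\breve\Theta-\Theta^\star\rangle\le4M^2\max_{u,v\in\{\pm1\}^n}u^\top\Xi v .
$$
The diagonal of $\Xi$ contributes at most $Cn$ to $u^\top\Xi v$. The entries above the diagonal are independent and centered, with $l$-th absolute moments at most $l!\,C^l(n/\lambda)^{l-1}$. By Bernstein's inequality, for $\tau\le1$ their contribution exceeds $\tau n^2$ with probability at most $2\exp(-c\tau^2n\lambda)$.

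Take a union bound over the $4^n$ pairs $(u,v)$, with $\tau$ small and then $\lambda_0$ large. Truncation to rank $d_t$ at most doubles the Frobenius error. ∎

**Lemma 2.** There are constants $\epsilon_0,\delta>0$ with the following property. Suppose the pilot is admissible, $|Y^\star|_\infty\le M$, $|Y^\star-\mathring Y|_2\le\epsilon_0$ and $S(Y^\star)=0$. Put $\phi_s=(1-s)\phi_0+s\Phi(Y^\star)$. Then $\Phi$ is locally invertible at $\mathring Y$, and $F$ extends holomorphically to
$$
\mathcal T=\{\phi\in\mathbb C^{n\times d_t}:\ |\phi-\phi_s|_\infty<\delta\ \text{ for some }s\in[0,1]\}.
$$
Moreover, $|F|\le C$ on $\mathcal T$ and $F(\phi_1)=f(Y^\star)$.

*Proof.* By Condition 2(i), there are $c_1,C_1>0$ such that
$$
x\{\mu(x)-p\}\ge c_1|x|-C_1\qquad\text{for all }x\in\mathbb R,\ p\in[\mu(-M^2),\mu(M^2)]. \tag{B.1}
$$
Fix $R>M$ with $3c_1R/(8M)\ge C_1+1$. Consider the convex compact set
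$$
\mathcal K=\{Y\in\mathbb R^{n\times d_t}:\ |Y|_\infty\le R,\ |Y-\mathring Y|_2\le\epsilon\}.
$$
We choose $\epsilon$ small, and then $\epsilon_0\le\epsilon$ smaller still. Admissibility and the choice of $q$ give
$$
n^{-1}\sum_j\chi_{ij}\mathring y_j\mathring y_j^\top\succeq\tfrac38I\qquad\text{for every }i. \tag{B.2}
$$

*Step 1: the derivative.* For $Y\in\mathcal K$ write $\mu'_{ij}=\mu'(y_i^\top y_j)$, which is at least $\underline b=1/B(R^2)$. Row $i$ of $\Phi'(Y)\Delta$ is
$$
\Gamma_i\Delta_i+\frac1n\sum_j\chi_{ij}\mu'_{ij}\,\mathring y_j\,y_i^\top\Delta_j+S(\Delta)^\top\mathring y_i,\qquad \Gamma_i=\frac1n\sum_j\chi_{ij}\mu'_{ij}\,\mathring y_jy_j^\top. \tag{B.3}
$$
Replace the explicit factors $y_i,y_j$ by $\mathring y_i,\mathring y_j$, keeping the weights $\mu'_{ij}$. By Cauchy–Schwarz, this changes $\langle\Delta,\Phi'(Y)\Delta\rangle_2$ by at most $C\epsilon|\Delta|_2^2$. The resulting quadratic form is
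$$
\frac1{2n^2}\sum_{i,j}\chi_{ij}\mu'_{ij}(\Delta_i^\top\mathring y_j+\mathring y_i^\top\Delta_j)^2+\frac12\|S(\Delta)\|_{\mathrm F}^2. \tag{B.4}
$$
We have
$$
n^{-2}\|\Delta\mathring Y^\top+\mathring Y\Delta^\top\|_{\mathrm F}^2=2\operatorname{tr}\{\mathcal G(\mathring Y)\mathcal G(\Delta)\}+2\operatorname{tr}\{(\mathring Y^\top\Delta/n)^2\}\ge|\Delta|_2^2-\tfrac12\|S(\Delta)\|_{\mathrm F}^2 .
$$
The entries with $\chi_{ij}=0$ contribute at most $12qM^2|\Delta|_2^2=|\Delta|_2^2/2$ to the left side. Since $\underline b\le1$, the form (B.4) is at least $\underline b|\Delta|_2^2/4$. For small $\epsilon$,
$$
\langle\Delta,\Phi'(Y)\Delta\rangle_2\ge c|\Delta|_2^2,\qquad |\Phi(Y)-\Phi(Y')|_2\ge c|Y-Y'|_2\qquad(Y,Y'\in\mathcal K). \tag{B.5}
$$

By (B.2), $v^\top\Gamma_iv\ge(3\underline b/8-C\epsilon)\|v\|^2$, so $\|\Gamma_i^{-1}\|_{\mathrm{op}}\le C$. The last two terms in (B.3) have norm at most $C|\Delta|_2$, and $|\Delta|_2\le C|\Phi'(Y)\Delta|_\infty$ by (B.5). Hence
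$$
|\Delta|_\infty\le C_2|\Phi'(Y)\Delta|_\infty \tag{B.6}
$$
for a constant $C_2$. This also holds for complex $\Delta$, by treating real and imaginary parts separately.

*Step 2: a real path.* We show that any $Y\in\mathcal K$ with $\Phi(Y)=\phi_s$ is interior to $\mathcal K$. By (B.5),
$$
|Y-\mathring Y|_2\le C|\phi_1-\phi_0|_2\le C\epsilon_0<\epsilon .
$$

Suppose that $\|y_i\|=R$ for some $i$. Row $i$ of $\phi_s$ has the form $n^{-1}\sum_j\chi_{ij}p_{ij}\mathring y_j$ with $p_{ij}\in[\mu(-M^2),\mu(M^2)]$. Take the inner product of $y_i$ with row $i$ of $\Phi(Y)-\phi_s=0$, and replace $y_j$ by $\mathring y_j$ inside $\mu$. Since $\|S(Y)\|_{\mathrm F}\le2M\epsilon$, we obtain
$$
n^{-1}\sum_j\chi_{ij}x_j\{\mu(x_j)-p_{ij}\}\le C\epsilon,\qquad x_j=y_i^\top\mathring y_j .
$$
By (B.2) and $|x_j|\le RM$, we have $n^{-1}\sum_j\chi_{ij}|x_j|\ge3R/(8M)$. By (B.1) the left side above is then at least 1, which is impossible for small $\epsilon$.

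The set of $s\in[0,1]$ for which a solution exists in $\mathcal K$ contains 0. It is closed by compactness and open by the inverse function theorem. A solution $Y_s$ therefore exists for every $s$. By (B.5) it is unique and continuous in $s$, and $Y_1=Y^\star$.

*Step 3: complex extension.* The map $\Phi$ is holomorphic and bounded on a complex $|\cdot|_\infty$-ball of fixed radius around each $Y_s$. By Cauchy's estimates, $\Phi'$ is Lipschitz on a smaller ball. Choose a small constant $r$ and put $\delta=r/(4C_2)$. For $|\phi-\phi_s|_\infty<\delta$, the map
$$
Y\mapsto Y-\Phi'(Y_s)^{-1}\{\Phi(Y)-\phi\}
$$
is then a $\frac12$-contraction of the closed ball of radius $r$ around $Y_s$. Its fixed point $\Upsilon_s(\phi)$ is holomorphic in $\phi$, lies within $r/2$ of $Y_s$, and is the only preimage of $\phi$ in that ball.

Continuity of the path now gives $\Upsilon_s(\phi_{s'})=Y_{s'}$ whenever $|\phi_{s'}-\phi_s|_\infty<\delta$. If the domains of $\Upsilon_s$ and $\Upsilon_{s'}$ overlap, both contain $\phi_{(s+s')/2}$. Near that point the two maps are the same local inverse, so they agree on the whole convex overlap. They therefore define a single holomorphic map $\Upsilon$ on $\mathcal T$.

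The rows of $\Upsilon(\phi)$ are bounded, and $\mathcal G(\Upsilon(\phi))$ is within $C(\epsilon+r)\le1/4$ of $\mathcal G(\mathring Y)\succeq I/2$. Thus $F=f\circ\Upsilon$ is holomorphic and bounded. ∎

**Lemma 3.** Let $\eta$ be a sufficiently small constant. Under the assumptions of Lemma 2,
$$
|F_m(\phi)-F(\phi)|\le C\zeta_0^m\quad\text{and}\quad|F_m(\phi)|\le C\qquad\text{for }|\phi-\phi_1|_\infty\le\delta/2. \tag{B.7}
$$
For every admissible pilot and every $\phi$,
$$
|F_m(\phi)|\le C\max\{1,\,2|\phi-\phi_0|_\infty/\delta\}^m. \tag{B.8}
$$

*Proof.* Let $|\phi-\phi_1|_\infty\le\delta/2$, so that $|\phi-\phi_0|_\infty\le C$. For $s\in[0,1]$ and $|\zeta|<\eta$, the point $\phi_0+(s+\zeta)(\phi-\phi_0)$ is within $\delta/2+C\eta<\delta$ of $\phi_s$. Hence
$$
\zeta\mapsto F\{\phi_0+\psi(\zeta)(\phi-\phi_0)\}
$$
is holomorphic and bounded by $C$ on the unit disc, and its Taylor coefficients are bounded by $C$. Its value at $\zeta_0$ is $F(\phi)$. Since $\psi(0)=0$, the value at $\zeta_0$ of its degree-$m$ Taylor polynomial is $F_m(\phi)$. This proves (B.7).

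Applying (B.7) with $Y^\star=\mathring Y$ bounds $F_m$ on the ball of radius $\delta/2$ around $\phi_0$. A polynomial of degree $m$ in one variable that is bounded by $C$ on the unit disc is bounded by $C|\zeta|^m$ outside it. Restricting $F_m$ to complex lines through $\phi_0$ gives (B.8). ∎

Let $\mathcal F$ be generated by the split and the observations in $E_0$. Put $V_m=\sum_{j=1}^mj!\,(C/\lambda)^j$ for a sufficiently large $C$.

**Lemma 4.** If $\lambda\ge\lambda^*$ and $m\le cn$, then
$$
\mathbb E\{\mathbb E(\hat f\mid\mathcal F)-f(Y^\star)\}^2\le C(e^{-cm}+n^{-2}),\qquad \mathbb E\operatorname{var}(\hat f\mid\mathcal F)\le CV_m .
$$

*Proof.* Rotate $Y^\star$ to minimize its distance to $\mathring Y$. This leaves $f(Y^\star)$ unchanged and makes $\mathring Y^\top Y^\star$ symmetric, so $S(Y^\star)=0$. Call the pilot *good* if it is admissible and $|Y^\star-\mathring Y|_2\le\epsilon_0$. By Lemmas 1 and 8 and a binomial tail bound for the rows of $\chi$, the pilot is good with probability at least $1-Ce^{-cn}$ when $\lambda^*$ is large.

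Condition on $\mathcal F$ with an admissible pilot. The variables $\hat x_e$, $e\in E_1$, are independent, with bounded means $x_e^\star$ and variances at most $Cn/\lambda$. Also $\phi_0+\mathcal Lx^\star=\Phi(Y^\star)=\phi_1$.

We represent $g^\flat$ by a Riesz product. Let $\omega_e=2\exp(\mathrm i\vartheta_e)$, where the $\vartheta_e$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\omega_e=1$ and $\mathbb E\omega_e^l=0$ for $l\ge2$, so
$$
g^\flat(x)=\mathbb E_\omega\,g(\omega\odot x). \tag{B.9}
$$
Put $\xi=\mathcal L\{(\omega-1)\odot x^\star\}$. Each coordinate of $\xi$ is a sum of at most $n$ independent centered terms of size at most $C/n$. Thus $|\xi|_\infty\le C$, each coordinate has variance at most $C/n$, and Hoeffding's inequality gives
$$
\Pr\nolimits_\omega(|\xi|_\infty>u)\le Cn\,e^{-cnu^2}. \tag{B.10}
$$

*Bias.* By multilinearity and (B.9),
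$$
\mathbb E(\hat f\mid\mathcal F)=g^\flat(x^\star)=\mathbb E_\omega F_m(\phi_1+\xi).
$$
Suppose the pilot is good, and expand $F_m$ to second order at $\phi_1$.

- The constant term is within $C\zeta_0^m$ of $f(Y^\star)$, and the linear term has mean zero.
- By (B.7) and Cauchy's estimates, the Hessian is a bounded bilinear form for $|\cdot|_\infty$. Apply Lemma 7 to the real and imaginary parts of the coordinates of $\xi$, viewed as elements of $L^2$. The quadratic term then has mean at most $C/n$ in modulus.
- The remainder is at most $C|\xi|_\infty^3$ when $|\xi|_\infty\le\delta/4$, and at most $C^m$ otherwise by (B.8). By (B.10), its mean is at most $C(\log n/n)^{3/2}+C^mne^{-cn}$. This is $O(1/n)$ when $m/n$ is below a small constant.

The conditional bias is therefore at most $C(\zeta_0^m+1/n)$ for a good pilot. For any other pilot it is at most $C^m$, by (B.8) or because $\hat f=0$. Such pilots have probability at most $Ce^{-cn}$, which proves the first claim.

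*Variance.* For $\mathcal E\subset E_1$, let $\partial_{\mathcal E}$ differentiate once in each variable of $\mathcal E$. Multilinearity gives
$$
\operatorname{var}(\hat f\mid\mathcal F)\le\sum_{j=1}^m(Cn/\lambda)^j\sum_{|\mathcal E|=j}|\partial_{\mathcal E}g^\flat(x^\star)|^2 .
$$
The Euclidean operator norm of $\mathcal L$ is at most $M\sqrt{2/n}$. Let $\nabla^jF_m$ be the tensor of $j$-th derivatives. By (B.9) and Jensen's inequality,
$$
\sum_{|\mathcal E|=j}|\partial_{\mathcal E}g^\flat(x^\star)|^2\le\frac{4^j}{j!}\Big(\frac{2M^2}n\Big)^j\,\mathbb E_\omega\|\nabla^jF_m(\phi_1+\xi)\|_{\mathrm F}^2 .
$$

Let $c_{\mathbf l}$ be the Taylor coefficients of $F_m$ at a point $\phi$. Let $\mathsf M(\phi)$ be the maximum of $|F_m|$ on the polydisc of radius $\delta_1=\delta/(4\sqrt d)$ around $\phi$. Parseval's identity on the corresponding torus yields
$$
\|\nabla^jF_m(\phi)\|_{\mathrm F}^2=\sum_{|\mathbf l|=j}j!\,\mathbf l!\,|c_{\mathbf l}|^2\le(j!)^2\delta_1^{-2j}\mathsf M(\phi)^2 .
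$$
Combining the last three displays gives $\operatorname{var}(\hat f\mid\mathcal F)\le V_m\,\mathbb E_\omega\mathsf M(\phi_1+\xi)^2$.

If the pilot is good and $|\xi|_\infty\le\delta/4$, then $\mathsf M(\phi_1+\xi)\le C$ by (B.7). Otherwise it is at most $C^m$ by (B.8), and this case has probability at most $Ce^{-cn}$. The second claim follows. ∎

**Conclusion.** The networks are independent. By Lemma 4, each entry of $n(\hat P-\bar P)$ and of $n(\hat Q-\bar Q)$ has mean square at most $C(V_m/T+e^{-cm}+n^{-2})$. Proposition 2 gives (9).

For (i), take $m=\lfloor c'\lambda\rfloor$ with $c'$ small. Successive terms of $V_m$ then decrease by a factor of at least two, so $V_m\le C/\lambda$.

For (ii), take $m=\lfloor\min\{cn,\log T/(2\log\log T)\}\rfloor$. With $\lambda^*$ large, $V_m\le2m^m\le2\sqrt T$. ∎

### B.2 Proof of Theorem 2

**Outline.** We construct a two-parameter family of three-block models with equal degrees and spectra. The shared vector is a function $\sqrt h$ of the parameters. The level curves of $h$ are not algebraic, so any finite set of subgraph moments can be matched by mixtures on two different level curves. The unmatched subgraphs are too rare to be seen in $n^\kappa$ networks. We use the original units of (1) and take $n$ large.

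**Step 1: the family.** Put $a=\{\mu(6d\sigma)-\mu(0)\}/3$. For a probability vector $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, define
$$
D_u(\alpha)=\mu^{-1}\{\mu(0)+a/\alpha_u\},\qquad h(\alpha)=\Big\{\sum_{u=1}^3D_u(\alpha)^{-1}\Big\}^{-1}.
$$
Restrict $\alpha$ to a small open disc $\mathcal N$ around the uniform vector, on which $\alpha_u\ge0.3$ and $5d\sigma\le D_u\le7d\sigma$.

Take $d-2$ disjoint blocks of nodes, each of size $N=\lfloor n/(d-2)\rfloor\ge n/d$. Call the first block $V$. Give its nodes independent types $u_i$ with law $\alpha$, and assign to node $i$ the vector $\sqrt{D_{u_i}}\,e_{u_i}\in\mathbb R^3$.

Express these vectors in an orthonormal basis whose first element is $(\sqrt{h/D_u})_{u\le3}$. Every node in $V$ then has first coordinate $\sqrt{h(\alpha)}$. Use this coordinate as the first column of $Z$, and the other two as the first two columns of $W_t$, all extended by zero outside $V$.

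Each further column is supported on a block of its own. The remaining columns of $Z$ equal $\sqrt{2d\sigma}$ on their blocks. The remaining columns of $W_t$ have independent uniform entries $\pm\sqrt{2d\sigma}$ on theirs. Types and signs are drawn afresh in each network. Different networks may use different $\alpha$, provided $h(\alpha)$ is the same.

These parameters satisfy Condition 1 with probability at least $1-CT^2e^{-cn}$. Part (i) holds as soon as every type has at least $N/4$ nodes. For part (ii), write $P_t=P_Z+P_t'$, where $P_Z$ projects onto the column space of $Z$. The range of $P_t'$ is spanned by the centered type indicators and the sign vectors. By Hoeffding's inequality, $\|P_t'P_s'\|_{\mathrm{op}}\le1/4$ for $t\ne s$, except with probability $Ce^{-cn}$ per pair. On that event,
$$
\Big\|T^{-1}\sum_tP_t'\Big\|_{\mathrm{op}}\le\frac{1+(T-1)/4}T\le\frac58<1-\gamma .
$$

For $i,j\in V$, the mean of the edge is
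$$
\rho\{\mu(0)+a\}+\rho aK_\alpha(u_i,u_j),\qquad K_\alpha(u,v)=\frac{\mathbf 1\{u=v\}}{\alpha_u}-1. \tag{B.11}
$$
All other edges are independent of these, and their law does not depend on $\alpha$.

**Step 2: subgraph moments.** Let $H$ be a multigraph on a subset of $V$, with loops allowed and no isolated vertices. Let it have $\ell$ edges and $v$ vertices, and call $\ell-v$ its *excess*. Put
$$
s_H(\alpha)=\mathbb E\prod_{ij\in H}K_\alpha(u_i,u_j).
$$
This is a rational function of $\alpha$, and $|s_H|\le3^\ell$ on $\mathcal N$.

**Lemma 5.** If $H$ has a vertex of degree one, then $s_H=0$. The functions $s_H$ with excess at most $2\kappa$ span a finite-dimensional space, with a spanning set that does not depend on $n$.

*Proof.* Direct calculation gives
$$
\sum_v\alpha_vK_\alpha(u,v)=0,\qquad \sum_v\alpha_vK_\alpha(u,v)K_\alpha(v,w)=K_\alpha(u,w),\qquad \sum_v\alpha_vK_\alpha(v,v)=2 .
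$$
The first identity proves the first claim. By the second, a vertex of degree two can be suppressed without changing $s_H$ or the excess. By the third, a cycle component contributes the factor 2. What remains is empty or has minimum degree at least three. In the latter case $2\ell\ge3v$, so it has at most $6\kappa$ edges. There are finitely many such multigraphs. ∎

**Step 3: matching the moments.** This is the only step that uses the nonlinearity of the link. For the identity link, $h$ would be constant.

**Lemma 6.** Let $\mu=\mu_\beta$ with $\beta\in\{0,1\}$. There is no real-analytic arc in $\mathcal N$ on which $h$ is constant and a nonzero polynomial in $(\alpha_1,\alpha_2)$ vanishes.

*Proof.* Suppose there is such an arc, with $h=h_0$ on it. By analyticity, it lies on an irreducible complex algebraic curve. Let $\mathcal C$ be the compact Riemann surface of that curve, and let $p_0$ be a nonsingular point on the arc.

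Since $\exp\{\mu_\beta^{-1}(x)\}=x/(1-\beta x)$, each $e^{D_u}$ is a nonconstant Möbius function of $\alpha_u$. It is therefore meromorphic on $\mathcal C$. At least one of these three functions is nonconstant on $\mathcal C$, and so has a zero $p_1$. Let $o_u\in\mathbb Z$ be the order of $e^{D_u}$ at $p_1$. Not all $o_u$ vanish.

By the identity theorem, the relation
$$
h_0(D_1D_2+D_1D_3+D_2D_3)=D_1D_2D_3
$$
holds in a neighborhood of $p_0$ in $\mathcal C$. Continue it along a path that avoids all zeros and poles, goes near $p_1$, circles $p_1$ once, and returns the same way. This replaces $D_u$ by $D_u+2\pi\mathrm io_u$. At $p_0$, where every $D_u$ is positive, we obtain
$$
\sum_u\frac1{D_u+2\pi\mathrm io_u}=\frac1{h_0}=\sum_u\frac1{D_u}.
$$
The real part of the left side is $\sum_uD_u/(D_u^2+4\pi^2o_u^2)$, which is strictly smaller than the right side. This is a contradiction. ∎

First let $\beta\in\{0,1\}$. Applied to a line segment, Lemma 6 shows that $h$ is not constant. So there is an analytic arc $\mathcal A\subset\mathcal N$ on which $h=h_0$ and $\nabla h\ne0$.

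Let $1,r_1,\dots,r_J$ be a basis of the span of the constants and the functions in Lemma 5, and put $r=(r_1,\dots,r_J)$. These functions are rational. By Lemma 6, no nontrivial combination of them vanishes on $\mathcal A$. We can therefore choose $\alpha^0,\dots,\alpha^J\in\mathcal A$ whose images under $r$ are affinely independent. Let $\bar r$ be the barycenter of these images.

By the implicit function theorem, each $\alpha^l$ can be moved continuously onto any nearby level of $h$. For a level $h_1>h_0$ close enough to $h_0$, the simplex spanned by the new images still contains $\bar r$ in its interior. This gives finitely supported laws $\Pi_0$ and $\Pi_1$, on $\{h=h_0\}$ and $\{h=h_1\}$ respectively, such that
$$
\int s_H\,d\Pi_0=\int s_H\,d\Pi_1\qquad\text{for every }H\text{ of excess at most }2\kappa. \tag{B.12}
$$

Now let $\beta=\rho$, which tends to zero. The function $h$ is smooth in $(\beta,\alpha)$, and $r$ does not depend on $\beta$. Start from the points chosen for $\beta=0$ and move them onto the levels $h_0$ and $h_1$ of the perturbed $h$. Both simplices still contain $\bar r$ for large $n$, so (B.12) holds again. In all three models, $h_0$ and $h_1$ do not depend on $n$.

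**Step 4: total variation.** Under hypothesis $b\in\{0,1\}$, each network draws $\alpha$ independently from $\Pi_b$. The resulting shared matrix $Z^{(b)}$ is deterministic.

Let $\mathbb Q$ be the law of independent edges on $V$, all with mean $\rho\{\mu(0)+a\}$. Let $\mathsf p_l$ be the orthonormal polynomials of one such edge. Relative to $\mathbb Q$, an edge with mean (B.11) has likelihood ratio
$$
\sum_l\frac{\{\tau K_\alpha(u_i,u_j)\}^l}{\sqrt{l!}}\,\mathsf p_l(A_{ij}),\qquad \tau^2=\frac{\rho^2a^2}{\operatorname{var}_{\mathbb Q}(A_{ij})}.
$$
The sum runs over $l\le1$ for Bernoulli edges. For Poisson edges it runs over all $l\ge0$ and is the generating function of the Charlier polynomials.

Since $a\le2d\sigma e^{6d}$ and $\mu(0)\ge1/2$, we have $n\tau^2\le16d^2e^{12d}\lambda$ for large $n$. Choose $\lambda_*$, depending only on $d$, so that $9e^2n\tau^2\le1/2$.

Let $\Lambda_b$ be the likelihood ratio of one network on $V$ under hypothesis $b$. Let $H!$ be the product of the factorials of the edge multiplicities of $H$. Parseval's identity gives
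$$
\mathbb E_{\mathbb Q}(\Lambda_0-\Lambda_1)^2=\sum_H\frac{\tau^{2\ell}}{H!}\Big\{\int s_H\,d(\Pi_0-\Pi_1)\Big\}^2 .
$$
By (B.12), only multigraphs with $\ell-v\ge2\kappa+1$ contribute. For such $v\le n$ and $\ell$, the sum of $1/H!$ over all $H$ with $v$ vertices and $\ell$ edges is at most
$$
\frac{n^v}{v!}\cdot\frac{v^{2\ell}}{\ell!}\le e^{2\ell}n^\ell\Big(\frac vn\Big)^{\ell-v}\le e^{2\ell}n^\ell\Big(\frac\ell n\Big)^{2\kappa+1}.
$$
Using $|s_H|\le3^\ell$, we obtain
$$
\mathbb E_{\mathbb Q}(\Lambda_0-\Lambda_1)^2\le4n^{-2\kappa-1}\sum_{\ell\ge1}\ell^{2\kappa+2}2^{-\ell}=O(n^{-2\kappa-1}).
$$
The total variation distance between the hypotheses is thus $O(n^{-\kappa-1/2})$ for one network, and $O(n^{-1/2})$ for $T\le n^\kappa$ independent networks.

**Conclusion.** Row norms are invariant under rotation, so
$$
\operatorname{dist}(Z^{(0)},Z^{(1)})\ge\sqrt N(\sqrt{h_1}-\sqrt{h_0}).
$$
Under one of the two hypotheses, any estimator errs by at least half this distance with probability at least $1/2-o(1)$. The parameters violate Condition 1 with probability $o(1)$. Hence
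$$
\liminf_{n\to\infty}\mathcal R_{n,T}\ge\frac{(\sqrt{h_1}-\sqrt{h_0})^2}{8d\sigma}>0. \qquad∎
$$

### B.3 Proof of Theorem 3

**Sufficiency in (i).** For fixed $m$, the first term of (9) is $O(1/(\lambda T))$. If $\lambda T\to\infty$, then $\limsup\mathcal R_{n,T}\le Ce^{-cm}$ for every $m$, so $\mathcal R_{n,T}\to0$.

**Necessity in (i).** For $n\ge6d$, take $2d$ disjoint blocks of size $\lfloor n/(2d)\rfloor\ge n/(3d)$. Let each column of $Y_t$ equal $\sqrt{3d\sigma}$ on a block of its own. The matrix $Z$ uses $k$ fixed blocks, and the matrices $W_t$ use disjoint groups of blocks for odd and even $t$.

For each node $i$ in the first block, multiply $z_i$ by $1+\epsilon\varepsilon_i$, where $\varepsilon_i\in\{0,1\}$ and $\epsilon\le1/2$. All these parameters satisfy Condition 1. The squared row norms are below $7d\sigma$, and the $(k+1)$-th eigenvalue of $\bar P$ is at most $\lceil T/2\rceil/T\le2/3$.

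In each standard model, one edge has Fisher information at most $C\rho$ about $\theta$. Changing one $\varepsilon_i$ changes at most $nT$ edge parameters, each by $O(\sigma\epsilon)$. The squared Hellinger distance is therefore at most $C\lambda T\epsilon^2$. Also
$$
\operatorname{dist}^2(\hat Z,Z)\ge\sum_i(\|\hat z_i\|-\|z_i\|)^2 .
$$
Assouad's lemma, with $\epsilon^2=c\min\{1,(\lambda T)^{-1}\}$, gives $\mathcal R_{n,T}\ge c\min\{1,(\lambda T)^{-1}\}$.

**Necessity in (ii).** If $\log T/\log n$ does not diverge, then $T\le n^\kappa$ along a subsequence for some $\kappa$, and Theorem 2 applies.

**Sufficiency in (ii).** We use the units of (3). Fix one network with latent matrix $Y$, a value $p\in\{1,2\}$ in (2), and an integer $N\le n$. Put $\bar\mu=M^2B(M^2)$, which bounds all edge means in absolute value.

Consider an auxiliary dense experiment. Draw nodes $i_1,\dots,i_N$ uniformly without replacement. Then draw independent variables $X'_{ab}\in\{\pm\bar\mu\}$, $a<b$, with means $\mu(y_{i_a}^\top y_{i_b})$. These satisfy (3) with $n=\lambda=N$ and $L=\bar\mu$. Compute the pilot $\mathring Y$ of Section 3.1 from them. Set $\tilde f_{ab}=f^{(p)}_{ab}(\mathring Y)$ if $\mathcal G(\mathring Y)\succeq I/2$, and $\tilde f_{ab}=0$ otherwise.

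The variables $\tilde f_{ab}$ are bounded. The normalized Gram matrix of the sampled rows differs from $\mathcal G(Y)$ by at most $M^4/N$ in mean square. Let $(a,b)$ be an independent uniform pair of distinct indices. By Lemmas 1 and 8,
$$
\mathbb E\{\tilde f_{ab}-f^{(p)}_{i_ai_b}(Y)\}^2\le\epsilon_N,
$$
where $\epsilon_N\to0$ as $N\to\infty$, uniformly in $n\ge N$ and $Y$. Define $\bar f_{ij}=\mathbb E(\tilde f_{ab}\mid i_a=i,\ i_b=j)$. Jensen's inequality gives
$$
\frac1{n(n-1)}\sum_{i\ne j}\{\bar f_{ij}-f^{(p)}_{ij}(Y)\}^2\le\epsilon_N .
$$

Given the sampled nodes, the probability of a sign pattern $\varepsilon$ in the auxiliary experiment is
$$
\prod_{a<b}\tfrac12\{1+\varepsilon_{ab}\,\mu(y_{i_a}^\top y_{i_b})/\bar\mu\},
$$
and $\bar f_{ij}$ is a known linear combination of such products. Each product involves distinct edges. Replacing every mean by the observed $X_{i_ai_b}$ therefore gives an unbiased estimator of $\bar f_{ij}$. By (3), its second moment is at most $(Cn/\lambda)^{N^2}$.

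Use these estimators in Section 3.3, with zeros on the diagonal. Proposition 2 yields
$$
\mathcal R_{n,T}\le C\Big\{\epsilon_N+\frac1n+\frac{(Cn/\lambda)^{N^2}}T\Big\}.
$$
If $\lambda\ge n^{-K}$ and $\log T/\log n\to\infty$, the last term tends to zero for every fixed $N$. Letting $n\to\infty$ and then $N\to\infty$ completes the proof. ∎

## C Additional Technical Lemmas

The following published results are used above.

**Lemma 7** (Grothendieck's inequality; see Guédon and Vershynin, 2016). For a real matrix $(\Xi_{ab})$ and vectors $u_a,v_b$ in the unit ball of a real Hilbert space,
$$
\Big|\sum_{a,b}\Xi_{ab}\langle u_a,v_b\rangle\Big|\le2\max_{\varepsilon_a,\varepsilon_b'\in\{\pm1\}}\sum_{a,b}\Xi_{ab}\varepsilon_a\varepsilon_b' .
$$

**Lemma 8** (Tu et al., 2016, Lemma 5.4). Let $Y,Y'\in\mathbb R^{n\times r}$, and let $s$ be the $r$-th singular value of $Y$. Then
$$
\|YY^\top-Y'Y'^\top\|_{\mathrm F}^2\ge2(\sqrt2-1)\,s^2\operatorname{dist}^2(Y',Y).
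$$

**Lemma 9** (Yu, Wang and Samworth, 2015, Theorem 2). Let $P$ and $\hat P$ be symmetric, with leading $k$ orthonormal eigenvectors $U$ and $\hat U$. If the $k$-th and $(k+1)$-th eigenvalues of $P$ differ by at least $\gamma$, then
$$
\operatorname{dist}(\hat U,U)\le2^{3/2}\|\hat P-P\|_{\mathrm F}/\gamma .
$$
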